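\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{defi}{Definition}
\newtheorem{rmk}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\Xvar}{\mathcal{X}}
\newcommand{\Grid}{\mathcal{G}}
\newcommand{\Sp}{\mathrm{Sp}}
\newcommand{\conv}{\mathrm{conv}}
\newcommand{\pf}[1]{\bigskip\noindent\underline{\textit{#1}.}\par\smallskip\noindent}

\title{Minimax Rates for Projected Principal Components\\ of Distributional Data on the Real Line}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how accurately the \emph{projected} principal component of a random distribution can be estimated from $n$ independent realizations, in the 2-Wasserstein metric on an interval. Pegoraro and Beraha introduced this component and established consistency, without a rate, under smoothness assumptions. We assume only a spectral gap. For components of dimension $k\ge2$, the minimax rate of the worst-case excess reconstruction error is
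\[
(\log n/n)^{1/(3-2^{1-k})},
\]
logarithmic factor included. For $k=1$ it is $n^{-1/2}$ in probability. From dimension two onward, the component is therefore harder to estimate than the principal directions that span it. The optimal estimator has no tuning parameters, and its reconstructions converge almost surely to the population ones. In contrast, the plug-in component can be inconsistent even for smooth data. The exponent comes from a covering bound for convex hulls of curves of finite length.
\end{abstract}

\section{Introduction}

Many data sets record a whole probability distribution for each statistical unit, and Principal Component Analysis (PCA) is a common first step in describing them. On the real line, the 2-Wasserstein distance is the $L_2$ distance between quantile functions. These form a convex cone, and a principal component consists of distributions only if it lies in that cone.

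The \emph{projected} PCA of \citet{PB} meets this requirement by intersecting the cone with the affine space found by ordinary PCA. In this work we study the statistical cost of the intersection. The cone has empty interior, so an arbitrarily small perturbation of the affine space can remove a large part of the component.

\subsection{Previous work on the convergence of Wasserstein PCA}

The closest result is that of \citet[Section 6.2.1]{PB}. They assume finite fourth moments, simple eigenvalues, and uniform bounds on the third derivatives of the eigenfunctions and of approximations to the data. Their Proposition 8 establishes consistency of a B-spline approximation of the PCA, from which they infer convergence of the projections onto the component. No rate is given.

The linear ingredients of the problem are well understood. The mean, the covariance operator and its isolated eigenspaces converge at rate $n^{-1/2}$ \citep{DPR}. \citet{GBC} and \citet{BHP} consider distributions observed through samples, and the latter obtain the minimax rates for the barycenter and the quantile covariance. \citet{XZKC} give rates for the covariance operator of the \emph{log} PCA of \citet{Caz} in higher dimension. These results do not control the intersection with the cone, as Proposition~\ref{prop:negative} shows.

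For the related \emph{geodesic} PCA, consistency was studied by \citet{BGKL}. \citet{CW} point out a gap in that argument and close it when the ambient space has finite dimension. We are not aware of an earlier rate, or of a lower bound, for the projected component itself.

\subsection{Our contribution and outline}

Our main contribution replaces the consistency result of \citet{PB} with matching upper and lower bounds, Theorems~\ref{thm:upper} and~\ref{thm:lower}. They hold over all laws of distributions on $[0,1]$ with a gap after the $k$-th eigenvalue. For $k=1,2,3,4,\dots$ the optimal exponents are
\[
\tfrac12,\quad \tfrac25,\quad \tfrac4{11},\quad \tfrac8{23},\quad\dots,
\]
and they decrease to $1/3$. We also show that the plug-in component is inconsistent on this class, so a different estimator is needed. Finally, for distributions with unbounded support, we give a consistent estimator under a fourth moment and the gap alone.

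Several ideas in the proofs are borrowed. Approximating a convex body by projecting nearby points onto it goes back to \citet{Dud} and \citet{BI}. Keeping every parameter that violates a system of inequalities only slightly is the approach of \citet{CHT}. Our way of measuring the violations uses the defensive forecasting of \citet{VTS}, see also \citet{CKZV}, with the quadratic potential of \citet{Bla} and the product weights of \citet{CMS}. That some nonparametric quantities can be bounded from one side only was observed by \citet{Don}.

Section~\ref{sec:prelim} defines the estimation problem. Section~\ref{sec:geom} contains the geometric results, and Section~\ref{sec:emp} constructs the estimator. Section~\ref{sec:asympt} states its asymptotic properties and the lower bound, and Section~\ref{sec:disc} concludes. All proofs are in the Appendix.

\section{Preliminaries}\label{sec:prelim}

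\subsection{Wasserstein space and projected PCA}

Let $H=L_2([0,1])$ and let $X\subset H$ be the closed convex cone of a.e.\ nondecreasing functions. The map from a measure to its quantile function is an isometry of $\mathcal W_2(\R)$ onto $X$. Measures on $[0,1]$ correspond to the set $Q\subset X$ of functions with values in $[0,1]$. This set is convex, has diameter one, and is compact by Helly's selection theorem.

We write $\Pi_K$ for the metric projection onto a closed convex set $K$, and $d(\cdot,K)$ for the distance from it. The dimension of $K$ is that of its affine hull. Euclidean norms and products are denoted by $|s|$ and $s\cdot s'$, the closed unit ball of $\R^k$ by $\B$, and $t_-=\max(-t,0)$. An element $F=(F_0,\dots,F_k)$ of the Hilbert space $H^{k+1}$ defines the affine family
\[
F[s]=F_0+s_1F_1+\dots+s_kF_k,\qquad s\in\R^k .
\]

Let $\Xvar$ be a square integrable random element of $X$ with law $P$, mean $x_0$ and covariance operator $\Sigma$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\Sigma$, with orthonormal eigenfunctions $w_j$. We take as a definition the characterization in Lemma 1 of \citet{PB}.

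\begin{defi}
Suppose $\lambda_k>\lambda_{k+1}$ and let $V=\Sp(w_1,\dots,w_k)$. The projected principal component of dimension $k$ is $U_P=(x_0+V)\cap X$. For $g>0$, we denote by $\mathcal P_k(g)$ the set of all laws on $Q$ with $\lambda_k-\lambda_{k+1}\ge g$.
\end{defi}

With the normalized scores $\xi(x)=(\langle w_j,x-x_0\rangle/\lambda_j)_{j\le k}$, the eigenvalue equations give
\begin{equation}\label{eq:weights}
x_0+\sum_{j=1}^k s_jw_j=\E\big[(1+s\cdot\xi(\Xvar))\,\Xvar\big].
\end{equation}
For $P\in\mathcal P_k(g)$ the weight on the right is nonnegative whenever $|s|\le\lambda_k$, so $U_P$ has dimension exactly $k$. The symbols $\hat x_0,\hat\Sigma,\hat\lambda_j,\hat w_j,\hat V,\hat\xi$ denote the same objects for the empirical law of $n$ independent observations.

\subsection{The error of an estimated component}

An \emph{estimator} is a nonempty closed convex set $\hat U\subset X$ of dimension at most $k$ that depends measurably on the data. It is thus a geodesically convex family of distributions with at most $k$ parameters. A component reconstructs an observation $x$ by metric projection, and the Wasserstein reconstruction error is $d(x,\hat U)$.

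\begin{defi}
The excess reconstruction error of $\hat U$ is
\[
L(\hat U,P)=\sup_{x\in Q}\big\{d(x,\hat U)-d(x,U_P)\big\}.
\]
\end{defi}

Hence $L$ bounds the increase in average reconstruction error on every test set in $Q$. Since $x_0\in U_P\cap Q$ and projections are nonexpansive,
\begin{equation}\label{eq:sandwich}
\sup_{u\in U_P\cap Q}d(u,\hat U)\ \le\ L(\hat U,P)\ \le \sup_{u\in U_P,\ \|u-x_0\|\le1}d(u,\hat U).
\end{equation}
We prove the lower bound for the left side and the upper bound for the right side. The loss is one-sided, in that an estimator is not penalized for reconstructing better than $U_P$. Proposition~\ref{prop:negative}(ii) explains why a uniform rate requires this.

\section{Projecting an Affine Family onto the Wasserstein Space}\label{sec:geom}

Suppose that many members of a family $F[s]$ are nearly monotone. Projecting each of them onto $X$ destroys the affine structure. In this section we bound the cost of making all of them monotone while keeping that structure. Throughout the paper,
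\[
\alpha=1-2^{1-k},\qquad \varepsilon_n=(\log n/n)^{1/(2+\alpha)},
\]
and $C_k$ denotes constants that depend only on $k$.

\subsection{Caps of the convex hull of a curve}

In general, of the order of $\delta^{-(k-1)/2}$ points are needed to meet all caps of depth $\delta$ of a bounded convex set in $\R^k$ \citep{Dud,BI}. For the convex hull of a curve of finite length, a fractional version of this count has an exponent below one in every dimension.

\begin{lemma}\label{lemma:caps}
Let $S\subset\R^k$ be nonempty and compact. Suppose that, for every $\rho\in(0,1]$, it can be covered by at most $M/\rho$ balls of radius $\rho$. Then for every $\delta\in(0,1]$ there is a measure $\nu$ on $\conv(S)$, of total mass at most $C_kM\delta^{-\alpha}$, such that for every unit vector $e$
\[
\nu\Big\{p:\ e\cdot p\ge \max_{u\in S}e\cdot u-k\delta\Big\}\ge1 .
\]
\end{lemma}

\subsection{Simultaneous metric projection}

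We represent families of step functions by their initial values and their jumps. For $a=(a_0,\dots,a_{n-1})$ with $a_j=(\mu_j,v_j)\in\R\times\R^k$, let
\[
Ia=\sum_{j=0}^{n-1}a_j\mathbf 1_{[j/n,1]}\in H^{k+1}.
\]
For $j\ge1$, the jump of $(Ia)[s]$ at $j/n$ is $\mu_j+s\cdot v_j$. Given $R\ge1$, consider the compact convex set
\[
\mathcal A_R=\Big\{a:\ \mu_j\ge0,\ \ \sum_j\mu_j\le1,\ \ |v_j|\le R\mu_j\Big\},
\]
on which $\|Ia\|\le\sqrt2R$. For $a\in\mathcal A_R$ and $s\in\B$, we measure the failure of monotonicity by
\[
\Phi_s(a)=\frac12\sum_{j\ge1}\frac{(\mu_j+s\cdot v_j)_-^2}{\mu_j},
\]
with $0/0=0$. Maximizing coordinate by coordinate shows that
\begin{equation}\label{eq:dual}
\Phi_s(a)=\max_{\theta\in[0,R]^{n-1}}\Gamma_s(\theta,a),\qquad
\Gamma_s(\theta,a)=-\sum_{j\ge1}\Big\{\theta_j(\mu_j+s\cdot v_j)+\tfrac12\theta_j^2\mu_j\Big\}.
\end{equation}
In particular, $\Phi_s(a)$ is convex in $a$ and convex in $s$. For a finite nonempty $T\subset\B$, define the polyhedral cone
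\[
X_T=\big\{Ib:\ b\in(\R^{k+1})^n,\ (Ib)[s]\in X\text{ for all }s\in T\big\}.
\]

\begin{prop}\label{prop:lift}
Let $a\in\mathcal A_R$ and suppose that $\Phi_s(a)\le\sigma^2$ for all $s\in T$. Then, for every $\delta\in(0,1]$,
\[
d(Ia,X_T)\le C_k\big(R\delta+\sigma\delta^{-\alpha/2}\big).
\]
\end{prop}

The bound does not depend on the number of jumps or on the size of $T$. When $\sigma^2$ is of order $\log n/n$, its two terms balance at $\delta=\varepsilon_n$.

\section{The Empirical Model}\label{sec:emp}

To lighten the notation, the estimator is built from $2n$ independent observations $x_1,\dots,x_{2n}$. This affects only the constants. Let $\pi_J$ be the operator that replaces a function by its averages on $J$ equal subintervals of $[0,1]$, and define linear functionals $\Delta_j$ by
\[
\pi_nx=\sum_{j=0}^{n-1}(\Delta_jx)\mathbf 1_{[j/n,1]} .
\]
For $x\in Q$ we have $\Delta_jx\ge0$ and $\sum_j\Delta_jx\le1$. Also $\|x-\pi_nx\|\le n^{-1/2}$, because the oscillations of $x$ on the subintervals sum to at most one.

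\subsection{Principal directions}

Compute $\hat x_0,\hat\lambda_j,\hat w_j$ and $\hat\xi$ from $x_{n+1},\dots,x_{2n}$. If $\hat\lambda_k<1/n$, set $\hat U_n=\{\hat x_0\}$ and stop. Otherwise let $R=1/\hat\lambda_k\ge1$, so that $|\hat\xi|\le R$ on $Q$. Encode the remaining observations as
\[
y_i=\big((\Delta_jx_i)\,(1,\hat\xi(x_i))\big)_{j=0}^{n-1}\in\mathcal A_R,\qquad i=1,\dots,n,
\]
and let $\bar y$ be their average. By \eqref{eq:weights}, the family $I\bar y$ estimates the affine space $x_0+V$. Its individual jumps, however, can be too noisy for $\Phi_s(\bar y)$ to be small.

\subsection{Denoising the jumps}

We replace each $y_i$ by a forecast $a^{i}$ computed from $y_1,\dots,y_{i-1}$. Let $\Grid=\B\cap(kn)^{-1}\mathbb Z^k$. This grid has at most $(3kn)^k$ points, and every point of $\B$ is within $1/n$ of it.

Put $\eta=1/(25R^2)$, $D_0=0\in H^{k+1}$, and $W_0^s=1$ for $s\in\Grid$. For $i=1,\dots,n$, let $(a^{i},(\theta_i^s)_{s\in\Grid})$ be the saddle point of least norm of
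\begin{equation}\label{eq:saddle}
\min_{a\in\mathcal A_R}\ \max_{\theta^s\in[0,R]^{n-1},\,s\in\Grid}\ \Big\{\frac{\eta}{|\Grid|}\sum_{s\in\Grid}W_{i-1}^s\Gamma_s(\theta^s,a)+\frac{2}{nR^2}\langle D_{i-1},Ia\rangle\Big\}.
\end{equation}
The objective is continuous, linear in $a$ and concave in $\theta$, and the domains are compact and convex. By the minimax theorem, the saddle points form a nonempty compact convex set. Then update
\[
Z_i^s=\Gamma_s(\theta_i^s,y_i),\qquad
W_i^s=W_{i-1}^s\big(1+\eta\Phi_s(a^{i})-\eta Z_i^s\big),\qquad
D_i=D_{i-1}+I(a^{i}-y_i).
\]
Finally, let $\bar a=n^{-1}\sum_ia^{i}$ and
\[
T=\big\{s\in\Grid:\ \Phi_s(\bar a)\le 200R^2\log(3n|\Grid|)/n\big\}.
\]
Note that $0\in T$.

\begin{prop}\label{prop:forecast}
Condition on $x_{n+1},\dots,x_{2n}$, with $\hat\lambda_k\ge1/n$, and let
\[
F=\int(1,\hat\xi(x))\,x\;P(dx)\in H^{k+1}.
\]
Then $\|I\bar a-I\bar y\|\le3R/\sqrt n$. Moreover, with probability at least $1-n^{-2}$, the set $T$ contains every $s\in\Grid$ for which $F[s]\in X$.
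\end{prop}

\subsection{The estimated component}

\begin{defi}\label{defi:est}
Let $\hat G=\Pi_{X_T}(I\bar a)$. The estimated component is
\[
\hat U_n=\{\hat G[s]:s\in\R^k\}\cap X .
\]
\end{defi}

Like $U_P$, this is the intersection of $X$ with an affine space, so new observations are projected onto it by quadratic programming. The construction does not use $g$.

\section{Asymptotic Properties}\label{sec:asympt}

\subsection{Two obstructions}

\begin{prop}\label{prop:negative}
Let $k=1$.
\begin{enumerate}
\item[(i)] There is $P\in\mathcal P_1(1/50)$, concentrated on $C^\infty$ functions that are uniformly bounded in $C^3$, and with $w_1\equiv1$, for which the plug-in component satisfies
\[
L\big((\hat x_0+\hat V)\cap X,\,P\big)\ge 1/6-o_P(1).
\]
\item[(ii)] Let $x\equiv1/4$. For every $n$ and every $H$-valued statistic $\hat p$,
\[
\sup_{P\in\mathcal P_1(1/50)}\E\|\hat p-\Pi_{U_P}(x)\|\ge1/12 .
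\]
\end{enumerate}
\end{prop}

\begin{rmk}
Part (i) shows that convergence of the principal directions does not imply convergence of the component. It does not contradict the literal statement of \citet{PB}. Their assumption (P5) places all eigenfunctions in a precompact subset of $H$, which forces $\Sigma$ to have finite rank. Our example has infinite rank, and satisfies their spectral assumptions for the eigenpair being estimated.
\end{rmk}

\subsection{Rate of convergence and consistency}

\begin{thm}\label{thm:upper}
Let $k\ge1$ and $g>0$. There is $C=C(k,g)$ such that, for all $P\in\mathcal P_k(g)$ and $n\ge2$, the following hold with probability at least $1-Cn^{-2}$:
\begin{enumerate}
\item[(i)] $d(u,\hat U_n)\le C\varepsilon_n$ for every $u\in U_P$ with $\|u-x_0\|\le1$, and hence $L(\hat U_n,P)\le C\varepsilon_n$;
\item[(ii)] $d(p,x_0+V)\le C\varepsilon_n(1+\|p\|)$ for every $p\in\hat U_n$.
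\end{enumerate}
Moreover, $\E L(\hat U_n,P)\le C\varepsilon_n$, and for each $P\in\mathcal P_k(g)$
\[
\sup_{x\in Q}\|\Pi_{\hat U_n}(x)-\Pi_{U_P}(x)\|\longrightarrow0\qquad\text{almost surely.}
\]
\end{thm}

The distributions may have atoms or disconnected supports, $\Sigma$ may have infinite rank, and the first $k$ eigenvalues may coincide. By Proposition~\ref{prop:negative}(ii), the last conclusion cannot in general be made uniform in $P$.

For $k=1$, the logarithm can be removed at any fixed confidence level.

\begin{prop}\label{prop:one}
For every $g>0$ and $\epsilon\in(0,1)$ there are a constant $C$ and estimators $\hat U$, based on $n$ observations, such that $\Pr\{L(\hat U,P)>Cn^{-1/2}\}\le\epsilon$ for all $P\in\mathcal P_1(g)$ and all $n\ge C$.
\end{prop}

\subsection{Optimality}

\begin{thm}\label{thm:lower}
For every $k\ge1$ there are $g_k,c>0$ such that the following holds for $0<g\le g_k$, the infima being over all estimators based on $n$ observations. If $k\ge2$,
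\[
\lim_{n\to\infty}\ \inf_{\hat U}\sup_{P\in\mathcal P_k(g)}\Pr\{L(\hat U,P)>c\,\varepsilon_n\}=1 .
\]
If $k=1$, then $\inf_{\hat U}\sup_{P\in\mathcal P_1(g)}\Pr\{L(\hat U,P)>c\,n^{-1/2}\}\ge1/4$ for all large $n$.
\end{thm}

Together, the two theorems give, for $k\ge2$ and $0<g\le g_k$,
\[
\inf_{\hat U}\sup_{P\in\mathcal P_k(g)}\E L(\hat U,P)\ \asymp\ \Big(\frac{\log n}{n}\Big)^{1/(3-2^{1-k})}.
\]

\begin{rmk}
For each $n$, the laws used in the proof of Theorem~\ref{thm:lower} are finitely supported and share the same space $V$. The lower bound therefore holds even when the principal directions are known.
\end{rmk}

\subsection{Distributions with unbounded support}

If only consistency is wanted, it is enough to smooth the plug-in estimator and add a small slope. This works on all of $\mathcal W_2(\R)$.

\begin{prop}\label{prop:unbounded}
Let $P$ be a law on $X$ with $\E\|\Xvar\|^4<\infty$ and $\lambda_k>\lambda_{k+1}$. Let $J=\lceil n^{1/6}\rceil$ and
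\[
\tilde U_n=\pi_J\big(\hat x_0+J^{-1}\mathrm{id}+\hat V\big)\cap X .
\]
Then $\Pi_{\tilde U_n}(x)\to\Pi_{U_P}(x)$ in probability, for every $x\in X$.
\end{prop}

\section{Discussion}\label{sec:disc}

Requiring a principal component to consist of distributions has a statistical cost as soon as $k\ge2$. The component is cut out of an affine space by infinitely many inequalities, each known only up to noise. An estimator must keep every point that could belong to the component, and it must move the affine space to make all those points monotone at once. Lemma~\ref{lemma:caps} shows that at resolution $\delta$ this costs as much as $\delta^{-\alpha}$ separate inequalities, which leads to the balance $n\delta^2\asymp\delta^{-\alpha}\log n$.

Some questions are left open. We have not optimized the dependence of the constants on $k$ and $g$, and we give no rate for unbounded supports. The problems \eqref{eq:saddle} are convex and, for fixed $k$, of size polynomial in $n$, but they are much larger than an eigendecomposition and we have not studied them numerically. It would also be natural to combine our bounds with the two-level sampling model of \citet{BHP}.

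\appendix
\section{Proofs}

\pf{Two standard facts}
First, let $Y_1,\dots,Y_n$ be independent centered elements of a separable Hilbert space with $\|Y_i\|\le b$. Then \citep[Theorem 3.5]{Pin}
\begin{equation}\label{eq:pinelis}
\Pr\Big\{\Big\|\frac1n\sum_iY_i\Big\|\ge t\Big\}\le2\exp\big(-nt^2/(2b^2)\big).
\end{equation}

Second, let $A=\sum_{j\le k}\lambda_j^{-1}w_j\otimes w_j$ and let $\hat A$ be its empirical version. If $\lambda_k-\lambda_{k+1}\ge g$ and $\|\hat\Sigma-\Sigma\|\le g/4$ in operator norm, then
\begin{equation}\label{eq:perturb}
\hat\lambda_k\ge 3g/4,\qquad \|\hat A-A\|+\|\Pi_{\hat V}-\Pi_V\|\le C\|\hat\Sigma-\Sigma\|,
\end{equation}
where $C$ depends only on $g$ and an upper bound for $\lambda_1$. To see this, take the circle in $\mathbb C$ with diameter $[\lambda_k-g/2,\lambda_1+g/2]$. By Weyl's inequality it encloses exactly the first $k$ eigenvalues of both operators, and it stays at distance at least $g/4$ from both spectra and from zero. The operators $\Pi_V$ and $A$ are the Cauchy integrals of $(z-\Sigma)^{-1}$ and $z^{-1}(z-\Sigma)^{-1}$ along this circle, and likewise for $\hat\Sigma$. The resolvent identity gives \eqref{eq:perturb}.

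\pf{Proof of Lemma \ref{lemma:caps}}
Let $K=\conv(S)$ and $K'=K+\delta\B$. For $l=0,\dots,k-1$ put $\rho_l=\delta^{1-2^{l+1-k}}\le1$. Then $\rho_0=\delta^\alpha$ and $\rho_{l+1}=\rho_l^2/\delta$, so
\begin{equation}\label{eq:scales}
\prod_{i<l}\frac{\delta}{\rho_i}=\frac{\rho_0}{\rho_l}.
\end{equation}
Take Lebesgue measure on $S+(k+2)\rho_l\B$, multiply it by $\rho_l^{1-k}/\rho_0$, and let $\nu_l$ be its image under $\Pi_K\circ\Pi_{K'}$. By the covering assumption, that set has volume at most $C_kM\rho_l^{k-1}$. Hence $\nu_l$ has mass at most $C_kM\delta^{-\alpha}$. We show that every cap in the statement has $\nu_l$-measure at least $c_k>0$ for some $l$. The lemma then follows with $\nu=c_k^{-1}\sum_l\nu_l$.

Fix $e$, and translate so that the maximum of $e\cdot u$ over $S$ is attained at $0\in S$. Let
\[
D=\{b\in\R^k:\ b\cdot p\le\delta\text{ for all }p\in K'\}.
\]
Then $e\in D$, and $D\subset\B$ because $\delta\B\subset K'$.

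Starting from $b_0=e$, we select linearly independent vectors of $D$. Given $b_0,\dots,b_l$, let $E_l$ be their orthogonal complement. If $E_l\cap\rho_l\B\subset K'$, stop. Otherwise, take $v\in(E_l\cap\rho_l\B)\setminus K'$ and separate it from $K'$. As $0$ is interior to $K'$, the separating functional can be normalized to a vector $b_{l+1}\in D$ with $b_{l+1}\cdot v>\delta$. The component of $b_{l+1}$ in $E_l$ then has norm at least $\delta/\rho_l$. Since $E_{k-1}=\{0\}$, the procedure stops at some $l\le k-1$.

For this $l$, consider all points
\[
z=v+\rho_lb,\qquad v\in E_l\cap\rho_l\B,\quad b=\sum_{i=0}^l\tau_ib_i,\quad \tau_0\in[1,2],\quad \tau_1,\dots,\tau_l\in[0,1].
\]
They lie in $(k+2)\rho_l\B$. By Gram--Schmidt orthogonalization and \eqref{eq:scales}, they fill a volume of at least
\[
c_k\rho_l^k\prod_{i<l}\frac\delta{\rho_i}=c_k\rho_l^{k-1}\rho_0 .
\]
Let $p=\Pi_{K'}(z)$. As $v\in K'$, we have $|z-p|\le|z-v|$, that is, $|p-v|^2\le2\rho_l\,b\cdot(p-v)$. Thus $b\cdot p\ge b\cdot v=0$. Since $b_i\cdot p\le\delta$ for every $i$, it follows that $\tau_0\,e\cdot p\ge-l\delta$, and so $e\cdot p\ge-(k-1)\delta$. Finally, $\Pi_K$ moves $p$ by at most $\delta$. All the points $z$ are therefore mapped into the cap, whose $\nu_l$-measure is at least $c_k$. \qed

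\pf{Proof of Proposition \ref{prop:lift}}
We may assume $Ia\notin X_T$. Let $h\in H^{k+1}$ be the unit vector in the direction of $\Pi_{X_T}(Ia)-Ia$. As $X_T$ is a closed convex cone, $\langle h,G\rangle\ge0$ for all $G\in X_T$, and $d(Ia,X_T)=-\langle h,Ia\rangle$. Set
\[
\phi_j=\int_{j/n}^1h(t)\,dt\in\R^{k+1},\qquad\text{so that}\qquad \langle h,Ib\rangle=\sum_j\phi_j\cdot b_j .
\]
The points $\phi_j$ have norm at most one and lie on a curve of length $\int|h|\le1$.

In the definition of $X_T$, the vector $b_0$ is free, and each $b_j$ with $j\ge1$ is subject only to $b_j\cdot(1,s)\ge0$ for $s\in T$. Hence $\phi_0=0$ and, by Farkas' lemma, $\phi_j=\beta_j(1,\gamma_j)$ with $\beta_j\in[0,1]$ and $\gamma_j\in\conv(T)$. Let $r_j=v_j/\mu_j$, with $r_j=0$ if $\mu_j=0$, and let $f_j(s)=(1+s\cdot r_j)_-$. Then
\begin{equation}\label{eq:liftdual}
d(Ia,X_T)\le\sum_{j\ge1}\beta_j\mu_jf_j(\gamma_j).
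\end{equation}
By convexity in $s$, we also have $\sum_{j\ge1}\mu_jf_j(p)^2=2\Phi_p(a)\le2\sigma^2$ for all $p\in\conv(T)$.

For $m\ge0$, let $J_m=\{j\ge1:2^{-m-1}<\beta_j\le2^{-m}\}$, and suppose that it is nonempty. For $i,j\in J_m$,
\[
\beta_i|\gamma_i-\gamma_j|\le|\beta_i\gamma_i-\beta_j\gamma_j|+|\beta_i-\beta_j|\le2|\phi_i-\phi_j|,
\]
so $|\gamma_i-\gamma_j|\le2^{m+2}|\phi_i-\phi_j|$. Cutting the curve into arcs of length at most $2^{-m-2}\rho$ shows that $\{\gamma_j:j\in J_m\}$ satisfies the hypothesis of Lemma~\ref{lemma:caps} with $M=2^{m+3}$. Let $\nu$ be the resulting measure, which is carried by $\conv(T)$.

Let $j\in J_m$ with $r_j\ne0$. On the cap with direction $e=-r_j/|r_j|$ we have $f_j\ge f_j(\gamma_j)-kR\delta$. This cap has measure at least one, so
\[
f_j(\gamma_j)\le kR\delta+\Big(\int f_j^2\,d\nu\Big)^{1/2}.
\]
The same holds trivially if $r_j=0$. Since $\sum_j\mu_j\le1$, the Cauchy--Schwarz inequality gives
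\[
\sum_{j\in J_m}\mu_jf_j(\gamma_j)\le kR\delta+\Big(\int\sum_{j\ge1}\mu_jf_j^2\,d\nu\Big)^{1/2}\le kR\delta+C_k2^{m/2}\sigma\delta^{-\alpha/2}.
\]
Multiplying by $2^{-m}$ and summing over $m$ bounds the right side of \eqref{eq:liftdual} as claimed. \qed

\pf{Proof of Proposition \ref{prop:forecast}}
Write $\theta_{ij}^s$ for the coordinates of $\theta_i^s$. As $|1+s\cdot\hat\xi(x_i)|\le2R$,
\begin{equation}\label{eq:Z}
|Z_i^s|\le\tfrac52R\sum_{j\ge1}\theta_{ij}^s\,\Delta_jx_i\le\tfrac52R^2 .
\end{equation}
Thus $|\eta Z_i^s|\le1/10$, and all the weights $W_i^s$ are positive. Also $0\le\Phi_s\le R^2/2$ on $\mathcal A_R$.

The value of \eqref{eq:saddle} is the maximum over $\theta$ at $a=a^{i}$. It is at most the objective evaluated at $a=y_i$ and $\theta=\theta_i$. By \eqref{eq:dual}, this means that
\[
\frac{\eta}{|\Grid|}\sum_sW_{i-1}^s\big(\Phi_s(a^{i})-Z_i^s\big)+\frac2{nR^2}\big\langle D_{i-1},I(a^{i}-y_i)\big\rangle\le0 .
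\]
Therefore the potential $\Psi_i=|\Grid|^{-1}\sum_sW_i^s+\|D_i\|^2/(nR^2)$ satisfies
\[
\Psi_i-\Psi_{i-1}\le\frac{\|I(a^{i}-y_i)\|^2}{nR^2}\le\frac8n .
\]
Since $\Psi_0=1$, we get $\Psi_n\le9$. This gives $\|D_n\|\le3R\sqrt n$, which is the first claim. It also gives $W_n^s\le9|\Grid|$ for every $s$.

Now fix $s\in\Grid$ with $F[s]\in X$. Let $\E_i$ denote expectation given $x_1,\dots,x_{i-1}$, which determine $\theta_i^s$. Put $q_i=\sum_{j\ge1}(\theta_{ij}^s)^2\Delta_jx_0$. For $j\ge1$,
\[
\E_i\big[(1+s\cdot\hat\xi(x_i))\Delta_jx_i\big]=\Delta_jF[s]\ge0,
\]
so $\E_iZ_i^s\le-q_i/2$. By \eqref{eq:Z} and the Cauchy--Schwarz inequality, $\E_i(Z_i^s)^2\le\frac{25}4R^2q_i$. As $(1-z)^{-1}\le1+z+2z^2$ for $|z|\le1/2$,
\[
\E_i(1-\eta Z_i^s)^{-1}\le1-\tfrac12\eta q_i+\tfrac{25}2\eta^2R^2q_i=1 .
\]
Hence $\prod_i(1-\eta Z_i^s)^{-1}$ has expectation at most one. By Markov's inequality and a union bound, with probability at least $1-n^{-2}$ this product is at most $n^2|\Grid|$ for all such $s$.

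Next, observe that
\[
1+\eta\Phi_s(a^{i})-\eta Z_i^s\ \ge\ \big(1+\tfrac12\eta\Phi_s(a^{i})\big)(1-\eta Z_i^s)\ \ge\ e^{\eta\Phi_s(a^{i})/4}(1-\eta Z_i^s).
\]
On the event above, multiplying over $i$ gives $\exp\big(\frac\eta4\sum_i\Phi_s(a^{i})\big)\le9n^2|\Grid|^2$. By convexity in $a$, we conclude that $\Phi_s(\bar a)\le8\log(3n|\Grid|)/(\eta n)$. This is the threshold defining $T$. \qed

\pf{Proof of Proposition \ref{prop:negative}}
For $m\ge1$, choose a nonconstant nondecreasing $\psi_m\in C^\infty([0,1])$ with zero integral, $\|\psi_m\|_{C^3}\le1/100$, and $\psi_m'$ supported in $(2^{-m-1},2^{-m})$. Let $Y$ be uniform on $[-1/4,1/4]$, so that its variance is $1/48$.

(i) Let $\Xvar=1/2+Y+\psi_M$, where $M$ is independent of $Y$ and $\Pr(M=m)=1/(m(m+1))$. Then $w_1\equiv1$, $\lambda_1=1/48$ and $\lambda_2\le10^{-4}$. The component $U_P$ is the whole line $x_0+V$.

By \eqref{eq:weights} for the empirical law,
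\[
\hat x_0+s\hat w_1=\frac1n\sum_i\big(1+s\hat\xi(x_i)\big)x_i .
\]
If the label $M_i$ occurs only once in the sample, all other observations have zero derivative on the support of $\psi_{M_i}'$. So $\hat x_0+s\hat w_1\in X$ forces $1+s\hat\xi(x_i)\ge0$.

The number of labels exceeding $n^{3/4}$ is binomial with mean of order $n^{1/4}$. Two of them coincide with probability at most $n^2\sum_{m>n^{3/4}}m^{-4}\to0$. Thus the number of labels occurring once tends to infinity in probability. By independence, the largest and smallest of the corresponding $Y_i$ tend to $1/4$ and $-1/4$.

With a suitable sign of $\hat w_1$, \eqref{eq:perturb} gives $\max_i|\hat\xi(x_i)-48Y_i|\to0$ in probability. Hence all points of the plug-in component have $|s|\le1/12+o_P(1)$. The point $x_0+w_1/4\in U_P\cap Q$ is at distance at least $1/6-o_P(1)$ from them.

(ii) Let $P_0$ be the law of the constant function $1/2+Y$, so that $\Pi_{U_{P_0}}(x)=x$. Let $P_\epsilon$ be the mixture of $P_0$, with weight $1-\epsilon$, and the point mass at $z=3/4+\psi_1$. As $\epsilon\to0$, the mean and covariance converge to those of $P_0$. In particular $P_\epsilon\in\mathcal P_1(1/50)$ for small $\epsilon$, and $\xi(z)\to12$.

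By \eqref{eq:weights}, under $P_\epsilon$ the function $x_0+sw_1$ is a constant plus $\epsilon(1+s\xi(z))\psi_1$. It belongs to $X$ exactly when $s\ge-1/\xi(z)$. Therefore $p_\epsilon=\Pi_{U_{P_\epsilon}}(x)$ converges to the constant $5/12$. Since $P_\epsilon^{\otimes n}\ge(1-\epsilon)^nP_0^{\otimes n}$, the risks under $P_0$ and $P_\epsilon$ sum to at least $(1-\epsilon)^n\|p_\epsilon-x\|$, which tends to $1/6$. \qed

\bigskip
The next lemma is used for both consistency statements.

\begin{lemma}\label{lemma:conv}
Let $K_n\subset X$ be nonempty closed convex sets and let $z_n\to z$ in $H$. Suppose that
\[
d(\Pi_{U_P}(z),K_n)\to0,\qquad \sup_{p\in K_n}\frac{d(p,x_0+V)}{1+\|p\|}\to0 .
\]
Then $\Pi_{K_n}(z_n)\to\Pi_{U_P}(z)$.
\end{lemma}

\begin{proof}
Let $p_n=\Pi_{K_n}(z_n)$. The first assumption gives $\limsup\|z-p_n\|\le d(z,U_P)$, so $(p_n)$ is bounded. By the second, it approaches a finite-dimensional affine space, so it is relatively compact. Every limit point lies in $(x_0+V)\cap X=U_P$, at distance at most $d(z,U_P)$ from $z$. It therefore equals $\Pi_{U_P}(z)$.
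\end{proof}

\pf{Proof of Theorem \ref{thm:upper}}
Constants depend only on $k$ and $g$. After enlarging $C$, we may assume that $n$ is large. Let $\tau_n=(\log n/n)^{1/2}\le\varepsilon_n$.

Apply \eqref{eq:pinelis} in $H$ and in the space of Hilbert--Schmidt operators, and then apply \eqref{eq:perturb}. With probability at least $1-Cn^{-2}$,
\[
\|\hat x_0-x_0\|+\|\hat\Sigma-\Sigma\|+\|\hat A-A\|+\|\Pi_{\hat V}-\Pi_V\|\le C\tau_n,\qquad R\le\frac4{3g}.
\]
Condition on $x_{n+1},\dots,x_{2n}$ in this event, and let $F$ be as in Proposition~\ref{prop:forecast}. The $Iy_i=(1,\hat\xi(x_i))\pi_nx_i$ are independent, have norm at most $\sqrt2R$, and have mean within $\sqrt2Rn^{-1/2}$ of $F$. By \eqref{eq:pinelis}, $\|I\bar y-F\|\le C\tau_n$ with probability at least $1-n^{-2}$.

We work on the event where these bounds and the conclusion of Proposition~\ref{prop:forecast} hold. By the definition of $T$, Proposition~\ref{prop:lift} applies to $\bar a$ with $\sigma=C\tau_n$. Take $\delta=\varepsilon_n$, for which $\tau_n\delta^{-\alpha/2}=\varepsilon_n$. We obtain
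\begin{equation}\label{eq:GF}
\|\hat G-F\|\le d(I\bar a,X_T)+\|I\bar a-I\bar y\|+\|I\bar y-F\|\le C\varepsilon_n .
\end{equation}

\emph{Part (i).} Let $u=x_0+v\in U_P$ with $\|v\|\le1$. Define
\[
\omega(x)=1+\langle Av,x-x_0\rangle,\qquad s=(\langle\hat w_j,v\rangle)_{j\le k}\in\B .
\]
By \eqref{eq:weights}, $u=\int\omega(x)\,x\,P(dx)$. Moreover $s\cdot\hat\xi(x)=\langle\hat Av,x-\hat x_0\rangle$. Hence there is $t=C\tau_n<1$, not depending on $u$, such that
\[
\sup_{x\in Q}|1+s\cdot\hat\xi(x)-\omega(x)|+R/n\le t .
\]
Choose $s'\in\Grid$ within $1/n$ of $(1-t)s$. The function
\[
\zeta=1+s'\cdot\hat\xi-(1-t)\omega=t+(1-t)(1+s\cdot\hat\xi-\omega)+\big(s'-(1-t)s\big)\cdot\hat\xi
\]
takes values in $[0,2t]$ on $Q$. Since $X$ is a closed convex cone,
\[
F[s']=(1-t)u+\int\zeta(x)\,x\,P(dx)\in X,\qquad \|F[s']-u\|\le4t .
\]
It follows that $s'\in T$, and so $\hat G[s']\in\hat U_n$. By \eqref{eq:GF}, $\|\hat G[s']-u\|\le C\varepsilon_n$. The bound on $L$ follows from \eqref{eq:sandwich}.

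\emph{Part (ii).} We have $F_0=x_0$ and, for $j\ge1$,
\[
F_j=\hat\lambda_j^{-1}\big(\Sigma\hat w_j+\langle\hat w_j,x_0-\hat x_0\rangle x_0\big),
\]
so $\|F_j-\hat w_j\|\le C\tau_n$. By \eqref{eq:GF}, $\hat G_0$ is within $C\varepsilon_n$ of $x_0$, and each $\hat G_j$ is within $C\varepsilon_n$ of both $\hat w_j$ and $V$. The $\hat w_j$ are orthonormal, so $p=\hat G[s]$ implies $|s|\le C(1+\|p\|)$. This proves (ii).

\emph{Remaining claims.} On every outcome, $\hat U_n$ contains either $\hat x_0$ or $\hat G_0$, and $\|\hat G_0\|\le\|I\bar a\|\le\sqrt2n$. Thus $L\le1+\sqrt2n$, and the exceptional event contributes at most $C/n$ to $\E L$.

By the Borel--Cantelli lemma, (i) and (ii) almost surely hold for all large $n$. Lemma~\ref{lemma:conv} then applies along every subsequence and to every convergent sequence of points of $Q$. Since $Q$ is compact and $\Pi_{U_P}$ is continuous, the convergence is uniform on $Q$. \qed

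\pf{Proof of Proposition \ref{prop:one}}
By \eqref{eq:pinelis} and \eqref{eq:perturb}, there is $t=C(g,\epsilon)n^{-1/2}$ such that, for large $n$ and a suitable sign of $w_1$,
\[
\|\hat x_0-x_0\|+\|\hat w_1-w_1\|\le t
\]
with probability at least $1-\epsilon$. The set $\{s\in[-1,1]:d(\hat x_0+s\hat w_1,X)\le t\}$ is an interval $[s_-,s_+]$ containing zero. Let $\hat U$ be the segment joining the two points $\Pi_X(\hat x_0+s_\pm\hat w_1)$. By convexity, $d(\hat x_0+s\hat w_1,\hat U)\le t$ for all $s\in[s_-,s_+]$.

On the event above, $x_0+sw_1\in X$ and $|s|\le1$ imply $s\in[s_-,s_+]$. Hence $L\le2t$ by \eqref{eq:sandwich}. \qed

\pf{Proof of Theorem \ref{thm:lower}}
All constants depend only on $k$. In Steps 1--4 we take $k\ge2$ and write $r=k-1$.

\smallskip\noindent\emph{Step 1: many exposed points on a short curve.}
For a large integer $q$, let
\[
n_i=q^{2^{r-i}}\quad(1\le i\le r),\qquad \delta=q^{-2^r},\qquad N=n_1\cdots n_r=\delta^{-\alpha}.
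\]
Then $\delta n_i^2\le1$ and $\delta n_i\cdot n_1\cdots n_i=1$ for every $i$.

List the points $z_1,\dots,z_N$ of $\prod_i\{1,\dots,n_i\}$ in snake order: for each successive value of the first coordinate, traverse the remaining box recursively, in alternating directions. Consecutive points differ by one in a single coordinate, and coordinate $i$ changes fewer than $n_1\cdots n_i$ times. Define points of $\R^k$ and affine functions on $\R^k$ by
\[
u_j=\delta\big(n_1z_{j1},\dots,n_rz_{jr},|z_j|^2\big),\qquad
\ell_j(s)=s_k-2\sum_{i=1}^r\frac{z_{ji}}{n_i}s_i+\delta(|z_j|^2-1).
\]
The $u_j$ and the coefficients of the $\ell_j$ are bounded by a constant, and
\begin{equation}\label{eq:ell}
\ell_j(u_i)=\delta(|z_i-z_j|^2-1)\le\delta(|i-j|^2-1).
\end{equation}
In particular, $\ell_j(u_j)=-\delta$, and $\ell_j(u_i)\ge0$ for $i\ne j$.

A change in coordinate $i$ gives $\delta\le|u_{j+1}-u_j|\le3\delta n_i$. Hence $\sum_j|u_{j+1}-u_j|\le3r$. Put
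\[
t_1=1/8,\qquad t_{j+1}=t_j+|u_{j+1}-u_j|/(12r),
\]
so that all $t_j$ lie in $[1/8,3/8]$. With $e_1,\dots,e_k$ the standard basis, let $s^0=e_k$ and $s^i=e_k+e_i/2$ for $1\le i\le k$. Then $\ell_j(s^0)\ge1$ and $\ell_j(s^i)\ge0$ for all $i$ and $j$.

\smallskip\noindent\emph{Step 2: the laws.}
Let $t_i'=\frac12+\frac{i}{2(k+1)}$ for $1\le i\le k$, and put $h_j=\mathbf 1_{[t_j,1]}$ and $h_i'=\mathbf 1_{[t_i',1]}$. For $\omega\in[0,1]^N$ define
\[
F^\omega[s]=\frac12+\frac\kappa N\sum_{j=1}^N\big(\ell_j(s)+\delta\omega_j\big)h_j+\kappa\sum_{i=1}^k(1+s_i)h_i' .
\]
The constant $\kappa>0$ is so small that these functions take values in $[1/4,3/4]$ whenever $s$ is one of the $s^i$ or $u_j$.

The linear part of $s\mapsto F^\omega[s]$ does not depend on $\omega$. Call its range $V$. We have
\begin{equation}\label{eq:bilip}
c|s-s'|\le\|F^\omega[s]-F^\omega[s']\|\le C|s-s'| .
\end{equation}
The lower bound holds because, on $[1/2,1]$, the difference is a step function with jumps $\kappa(s_i-s_i')$ at the fixed points $t_i'$. Consequently, an element of $V$ of norm at most one is bounded by $C$, and its jumps have size at most $C/N$ at each $t_j$ and at most $C$ at each $t_i'$. In comparison, the jumps of $F^0[s^0]$ at these points are at least $\kappa/N$ and $\kappa$.

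Let $w_1,\dots,w_k$ be an orthonormal basis of $V$, and let $f_j=h_j-\Pi_Vh_j$. For a constant $\kappa_1>0$, put
\[
\kappa_2=\frac{\kappa_1}{2\sqrt k},\qquad \vartheta=\frac{2\kappa\delta}{\kappa_2},\qquad x_*=F^0[s^0]-\frac{\kappa_2}{4N}\sum_jh_j .
\]
By the bounds above, we can fix $\kappa_1$ so small that $x_*$, $x_*\pm\kappa_1w_i$ and $x_*+\kappa_2f_j$ all belong to $Q$. For large $q$ we have $\vartheta\le1/4$.

For $\omega\in\{0,1\}^N$, define $P_\omega$ as follows. With probability $1/2$, return a uniform choice among the $2k$ points $x_*\pm\kappa_1w_i$. Otherwise, draw a uniform label $j\in\{1,\dots,N\}$ and a bit $b$ with $\Pr(b=1\mid j)=\frac12+\vartheta\omega_j$, and return $x_*+\kappa_2bf_j$.

The component of $\Xvar-x_*$ in $V$ has mean zero, and it vanishes whenever the component in $V^\perp$ does not. So the covariance is the sum of $\frac{\kappa_1^2}{2k}\Pi_V$ and an operator on $V^\perp$ of norm at most $\kappa_2^2$. Thus $V$ is the principal subspace, and $P_\omega\in\mathcal P_k(g_k)$ with $g_k=\kappa_1^2/(4k)$. Modulo $V$, the mean equals
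\[
x_*+\frac{\kappa_2}{2N}\sum_j\big(\tfrac12+\vartheta\omega_j\big)h_j=F^\omega[s^0].
\]
Therefore $U_{P_\omega}=\{F^\omega[s]:s\in\R^k\}\cap X$. Checking the signs of the jumps gives
\begin{equation}\label{eq:members}
F^\omega[s^i]\in U_{P_\omega}\cap Q\quad(0\le i\le k),\qquad F^\omega[u_j]\in U_{P_\omega}\cap Q\quad\text{if }\omega_j=1 .
\end{equation}

\smallskip\noindent\emph{Step 3: every component misses many of the points.}
Let $\bar F=F^{(1/2,\dots,1/2)}$. We claim that the following holds for a small constant $c_0\in(0,1)$, with $\epsilon=c_0\delta$. If $K\subset X$ is closed, convex, of dimension at most $k$, and $d(\bar F[s^i],K)\le\epsilon$ for $0\le i\le k$, then
\begin{equation}\label{eq:missed}
\mathcal M(K)=\{j:\ d(\bar F[u_j],K)>\epsilon\}\quad\text{has at least }(N/4)^{1/3}\text{ elements.}
\end{equation}
Write $\mathcal M=\mathcal M(K)$ and $m=|\mathcal M|$. We may assume $m<N$. The constants $C$ in this step do not depend on $c_0$.

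Define $G\in H^{k+1}$ by $G[s^i]=\Pi_K(\bar F[s^i])$ for $0\le i\le k$. Then $\|G-\bar F\|\le C\epsilon$. For small $c_0$, the family $G$ satisfies the lower bound in \eqref{eq:bilip} with constant $c/2$. Its range is thus a $k$-dimensional affine space spanned by points of $K$, so it contains $K$. For each $j\notin\mathcal M$ there is therefore $u_j'\in\R^k$ with
\[
G[u_j']\in K\subset X,\qquad |u_j'-u_j|\le C\epsilon .
\]

Let $\gamma:[0,1]\to\R^k$ interpolate linearly the values $\gamma(t_j)=u_j'$, $j\notin\mathcal M$, and be constant outside the extreme nodes. For nodes $i<j$ we have $|u_i-u_j|\le12r(t_j-t_i)$ and $\epsilon\le\delta\le12r(t_j-t_i)$. Hence $\gamma$ is bounded by $C$ and $C$-Lipschitz. Fix a smooth $\chi\ge0$ supported in $[1/16,1/2]$ and equal to one on $[1/8,3/8]$, and let $\phi=\chi\cdot(1,\gamma)$. Then $\|\phi'\|\le C$.

We can write $\phi=\sum_{j\notin\mathcal M}\chi_j\,(1,u_j')$, where the $\chi_j$ are nonnegative Lipschitz functions with compact support in $(0,1)$. Each $G[u_j']$ is nondecreasing, so integration by parts gives
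\[
-\langle\phi',G\rangle=-\sum_{j\notin\mathcal M}\int_0^1\chi_j'\,G[u_j']\ge0 .
\]
Replacing $G$ by $\bar F$ and integrating by parts again,
\begin{equation}\label{eq:test}
-C\epsilon\le-\frac1\kappa\langle\phi',\bar F\rangle=\frac1N\sum_{j=1}^N\Big(\ell_j(\gamma(t_j))+\frac\delta2\Big).
\end{equation}
If $j\notin\mathcal M$, then $\ell_j(\gamma(t_j))\le-\delta+C\epsilon$. If $j\in\mathcal M$, then $\gamma(t_j)$ is a convex combination of points $u_i'$ with $|i-j|\le m$, and \eqref{eq:ell} gives $\ell_j(\gamma(t_j))\le\delta m^2-\delta+C\epsilon$. Substituting in \eqref{eq:test} yields $1/2\le m^3/N+Cc_0$. For $Cc_0\le1/4$, this proves \eqref{eq:missed}.

\smallskip\noindent\emph{Step 4: the missed points cannot be chosen safely.}
Let $q$ be the least integer for which $n\delta^2/N=n\delta^{2+\alpha}\le c_1\log n$, where $c_1>0$ is a constant. Then $\delta/\varepsilon_n\to c_1^{1/(2+\alpha)}$. Since $1/5\le\alpha/(2+\alpha)<1/3$, we have $n^{1/6}\le N\le n^{1/3}$ for large $n$. We can therefore fix $c_1$ so that, for large $n$,
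\begin{equation}\label{eq:info}
\vartheta^2n/N\le2^{-12}\log N .
\end{equation}

Draw $\omega$ uniformly from $\{0,1\}^N$, and then draw $n$ observations from $P_\omega$. Reveal also their labels and bits. Given this information, the $\omega_j$ are independent. The posterior log-odds $\Lambda_j$ of $\omega_j=1$ is a sum over the observations with label $j$, of $\log(1+2\vartheta)$ for each bit $1$ and $\log(1-2\vartheta)$ for each bit $0$.

Given $\omega$ and the labels, these terms are independent, are bounded in absolute value by $4\vartheta$, and have mean at least $-4\vartheta^2$. By Chernoff's bound, with probability tending to one every label occurs at most $n/N$ times. In that case \eqref{eq:info} shows that $\Lambda_j$ has conditional mean at least $-\frac18\log N$. Hoeffding's inequality then bounds the conditional probability of $\Lambda_j<-\frac14\log N$ by
\[
\exp\Big(-\frac{(\frac18\log N)^2}{32\,\vartheta^2n/N}\Big)\le N^{-2}.
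\]
So, with probability tending to one, each event $\{\omega_j=1\}$ has posterior probability at least $N^{-1/4}/2$.

For any estimator $\hat U$, the set $\mathcal M(\hat U)$ is a function of the data. By posterior independence,
\begin{equation}\label{eq:bayes}
\Pr\Big\{|\mathcal M(\hat U)|\ge(N/4)^{1/3}\text{ and }\omega_j=0\text{ for all }j\in\mathcal M(\hat U)\Big\}\le e^{-cN^{1/12}}+o(1),
\end{equation}
uniformly in $\hat U$.

The difference $F^\omega[s]-\bar F[s]$ does not depend on $s$, and its expected squared norm is at most $\kappa^2\delta^2/N$. Its norm is thus at most $\epsilon/2$ with probability tending to one. Suppose that this happens and that $L(\hat U,P_\omega)\le\epsilon/2$. By \eqref{eq:sandwich} and \eqref{eq:members}, $\hat U$ is within $\epsilon$ of every $\bar F[s^i]$, and of every $\bar F[u_j]$ with $\omega_j=1$. By Step 3, the event in \eqref{eq:bayes} occurs.

Hence the average over $\omega$ of $\Pr\{L(\hat U,P_\omega)\le c_0\delta/2\}$ tends to zero, uniformly in $\hat U$. This proves the theorem for $k\ge2$.

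\smallskip\noindent\emph{Step 5: the case $k=1$.}
Use Step 2 with $N=1$, $t_1=1/8$, $\ell_1(s)=s$, $s^0=1$, $s^1=3/2$ and $\delta=c_1n^{-1/2}$, omitting the points $u_j$. The lines $\{F^0[s]\}$ and $\{F^1[s]\}$ both have direction $h_1+h_1'$, and they differ by $\kappa\delta h_1$. They are therefore at distance at least $c\delta$.

As in Step 3, a component within $c_0\delta$ of both $F^0[s^0]$ and $F^0[s^1]$ lies on a line $\{G[s]\}$ with $\|G-F^0\|\le Cc_0\delta$. For small $c_0$, it cannot also be within $c_0\delta$ of $F^1[s^0]$. So the events $\{L(\hat U,P_0)\le c_0\delta\}$ and $\{L(\hat U,P_1)\le c_0\delta\}$ are disjoint.

The Kullback--Leibler divergence between the two laws of the sample is at most $Cn\vartheta^2\le Cc_1^2$. For small $c_1$, Pinsker's inequality bounds their total variation distance by $1/2$. One of the two error probabilities is then at least $1/4$. \qed

\pf{Proof of Proposition \ref{prop:unbounded}}
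By the fourth moment assumption and Chebyshev's inequality, $\|\hat x_0-x_0\|$ and $\|\hat\Sigma-\Sigma\|$ are $O_P(n^{-1/2})$. By \eqref{eq:perturb}, so is $\|\Pi_{\hat V}-\Pi_V\|$.

Let $u=\Pi_{U_P}(x)=x_0+v$ and $f=\hat x_0+\Pi_{\hat V}v-u$, so that $\|f\|=O_P(n^{-1/2})$. The jumps of $\pi_Jf$ have size at most $2\sqrt J\|f\|=O_P(J^{-5/2})$. Those of $\pi_J(J^{-1}\mathrm{id})$ equal $J^{-2}$, and those of $\pi_Ju$ are nonnegative. With probability tending to one, the function $\pi_J(u+f+J^{-1}\mathrm{id})$ therefore belongs to $\tilde U_n$. It converges to $u$, so $d(u,\tilde U_n)\to0$ in probability.

With probability tending to one, the affine space defining $\tilde U_n$ has base point $\pi_J(\hat x_0+J^{-1}\mathrm{id})$ and directions $\pi_J\Pi_{\hat V}w_j$, $j\le k$. These converge in probability to $x_0$ and to the orthonormal vectors $w_j$. Thus both hypotheses of Lemma~\ref{lemma:conv} hold in probability. Every subsequence has a further subsequence along which they hold almost surely, and the result follows. \qed

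\end{document}
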